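\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\TT}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Random Lipschitz controls from the slope:\\ a logarithmic bound for metric-valued maps\\ of log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A random Lipschitz control bounds the increment of a map between any two points by the values of a single function at those points. We show that, under a log-concave law on Euclidean $\R^d$, the distribution of the slope alone provides such a control. For a locally Lipschitz map into any metric space, with square-integrable slope, the tail quantile of the control at level $u$ is at most a universal multiple of $\log^{3/2}(2+d+\log(1/u))$ times the quadratic Hardy transform of the tail quantile of the slope. For Euclidean targets the slope is the operator norm of the Jacobian. Earlier Gaussian estimates use the Hilbert--Schmidt norm, which can be $\sqrt d$ times larger. The proof interpolates arbitrary couplings by entropic transport with several temperatures. Whether the logarithm is necessary is left open.
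\end{abstract}

\section*{Introduction}

The starting point of this paper is Louart's theory of random Lipschitz controls \cite[Section~3]{Louart}. For a real random variable $X$ and a nonnegative nonincreasing profile $q$ on $(0,1)$, write
\[
 \TT[X](u)=\{t:\PP(X>t)\le u\le\PP(X\ge t)\},\qquad
 \HH(q)(u)=\frac1u\int_0^uq
\]
for the tail quantile operator and the Hardy transform. An upper bound on $\TT[X](u)$ applies to all its values. Given a random vector $Z$ and a map $\Phi$ into a metric space $(E',d_{E'})$, a \emph{control} of $\Phi$ is a Borel function $\Lambda:E\to[0,\infty)$, defined on a Borel set with $\PP(Z\in E)=1$, such that
\begin{equation}\label{eq:control}
 \forall x,y\in E:\qquad
 d_{E'}(\Phi(x),\Phi(y))\le|x-y|\max\{\Lambda(x),\Lambda(y)\}.
\end{equation}
In \cite{Louart}, such an inequality and a bound on $\TT[\Lambda(Z)]$ are hypotheses, from which concentration of $\Phi(Z)$ is deduced. For neural networks they are verified by multiplying the norms of the layers, at a cost exponential in the depth.

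We ask how small a control can be made when only the distribution of the slope
\[
 |D\Phi|(x)=\limsup_{y\to x}\frac{d_{E'}(\Phi(x),\Phi(y))}{|x-y|}
\]
is known. Integration along segments does not answer this question. In high dimension, a segment between two typical points may lie mostly in a set of exponentially small probability.

Our main result, Theorem~\ref{thm:main}, concerns a log-concave vector $Z$ in Euclidean $\R^d$ and a locally Lipschitz map $\Phi$ with square-integrable slope. Put
\[
 q=\TT[|D\Phi|(Z)],\qquad \HH_2(q)=\HH(q^2)^{1/2},\qquad
 \ell(u)=\log\bigl(2+d+\log(1/u)\bigr).
\]
Then $\Phi$ has a control satisfying
\begin{equation}\label{eq:intro}
 \forall u\in(0,1):\qquad
 \TT[\Lambda(Z)](u)\le C\,\ell(u)\,\HH_2(q)\Bigl(\frac u{\ell(u)}\Bigr)
 \le C\,\ell(u)^{3/2}\,\HH_2(q)(u).
\end{equation}
The constant $C$ is universal. In particular, it does not depend on the target or on the covariance of $Z$. Every control dominates the slope, so \eqref{eq:intro} is optimal up to the logarithmic factor whenever $\HH_2(q)$ is comparable to $q$. We do not know whether that factor can be removed, or whether $\HH_2$ can be replaced by $\HH$.

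Inequalities of the form \eqref{eq:control} are known in analysis as quantitative Lusin--Lipschitz estimates. The classical proofs \cite{Liu,Hajlasz} use maximal functions and doubling measures, and their constants depend on the dimension. Ambrosio, Bru\`e and Trevisan \cite{ABT} obtained dimension-free $L^p$ estimates, $p>1$, in Gaussian spaces, together with estimates in $\mathrm{RCD}(K,\infty)$ spaces. Shaposhnikov \cite{Shaposhnikov} treated Gaussian gradients in $L\log L$. These results concern real or Hilbert-valued maps, and the Hilbert-valued bound of \cite{ABT} is governed by the Hilbert--Schmidt norm of the derivative. In terms of the slope it loses a factor up to $\sqrt d$, already for the identity map. For square-integrable slopes, \eqref{eq:intro} replaces this loss by a logarithmic one. It also allows every log-concave law and every metric target.

The factor $\sqrt d$ has a simple source. Gaussian noise that makes $x$ and $y$ hard to distinguish has length $\sqrt d\,|x-y|$. We use noise of length about $|x-y|$ instead, and then move between the two noisy points without changing the law. Theorem~\ref{thm:chain} makes this possible. For any coupling $(X,Y)$ of a compactly supported, strongly log-concave law with itself, it joins noisy versions of $X$ and $Y$ by a chain with a fixed marginal. The length of the chain is $\|X-Y\|_{L^2}$ times a factor only logarithmic in the noise level. Such chains are discrete versions of Brenier's generalized incompressible flows \cite{Brenier}, and the comparison of action with displacement goes back to Shnirelman \cite{Shnirelman}.

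The chain is built by entropic transport, with a separate temperature for each scale of the noise. With one temperature, convexity of entropic potentials was used by Fathi, Gozlan and Prod'homme \cite{FGP}, log-concavity of the conditional laws by Hua, Song and Tudose \cite{HST}, and their transport inequalities by Chiarini, Conforti, Greco and Tamanini \cite{CCGT}. Iterated exponential means appear in the Parisi recursion \cite{Panchenko} and in multilevel entropic regularization \cite{AsadiAbbe}. The additional point needed here is that the potential remains convex when the temperatures decrease from one scale to the next.

Section~\ref{sec:chain} constructs the chains. Section~\ref{sec:control} combines them with stochastic localization to prove \eqref{eq:intro}. Section~\ref{sec:consequences} gives lower bounds and two applications: short curves that nearly avoid a small set, and a control linear in the depth for Gaussian networks whose depth does not exceed their width.

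\section{Interpolation of couplings}\label{sec:chain}

Write $\gamma_\tau$ for the law $\mathcal N(0,\tau I_d)$, $\phi_\tau$ for its density, and $\mathsf W_2$ for the quadratic Wasserstein distance. We use three classical facts \cite{BL}.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler inequality.} If nonnegative Borel functions satisfy $k(\frac{x+y}2)^2\ge k_0(x)k_1(y)$ for all $x,y$, then $(\int k)^2\ge\int k_0\int k_1$.
\item \emph{Pr\'ekopa's theorem.} Marginals of log-concave functions are log-concave.
\item \emph{Brascamp--Lieb inequality.} If a probability measure $\nu$ has a log-concave density with respect to $\gamma_{1/t}$, then $\operatorname{Var}_\nu f\le t^{-1}\int|\nabla f|^2d\nu$ for Lipschitz $f$.
\end{itemize}

\subsection{Iterated exponential means}

Fix $N\ge1$ and put $\tau_j=2^{-j}$. Equip $\GG=(\R^d)^N$ with its Euclidean norm and with the measure $\Gamma=\gamma_{\tau_1}\otimes\cdots\otimes\gamma_{\tau_N}$. Its points are written $g=(g_1,\ldots,g_N)$.

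\begin{definition}[Iterated exponential mean]
For a Borel function $f:\GG\to\R$, set $\LL_Nf=f$ and, for $j=N,\ldots,1$,
\[
 \LL_{j-1}f(g_1,\ldots,g_{j-1})
 =\tau_j\log\int\exp\bigl(\LL_jf(g_1,\ldots,g_j)/\tau_j\bigr)\,\gamma_{\tau_j}(dg_j).
\]
Write $\LL f=\LL_0f\in(-\infty,+\infty]$. If $f$ is concave, define
\begin{equation}\label{eq:nu}
 \nu_f(dg)=\prod_{j=1}^N\exp\Bigl(\frac{\LL_jf-\LL_{j-1}f}{\tau_j}\Bigr)\,\Gamma(dg).
\end{equation}
\end{definition}

A finite concave function has an affine majorant, so in this case every $\LL_jf$ is finite. By Pr\'ekopa's theorem, every $\LL_jf$ is also concave. The measure $\nu_f$ is a probability, and the $j$th factor in \eqref{eq:nu} is the conditional density of $g_j$ given $g_1,\ldots,g_{j-1}$, with respect to $\gamma_{\tau_j}$.

\begin{lemma}[Perturbation bounds]\label{lem:perturb}
For $f:\GG\to\R$ concave and $h:\GG\to\R$ Borel,
\begin{equation}\label{eq:perturb}
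 \log\int e^h\,d\nu_f\le\LL(f+h)-\LL f\le\tau_N\log\int e^{h/\tau_N}\,d\nu_f.
\end{equation}
In particular, $\LL(f+h)\ge\LL f+\int h\,d\nu_f$ when $h\in L^1(\nu_f)$.
\end{lemma}

\begin{proof}
The differences $h_j=\LL_j(f+h)-\LL_jf$ satisfy $h_N=h$ and
\[
 h_{j-1}=\tau_j\log\E_{\nu_f}\bigl[e^{h_j/\tau_j}\mid g_1,\ldots,g_{j-1}\bigr].
\]
By Jensen's inequality, $\tau\log\E e^{X/\tau}$ is nonincreasing in $\tau$. Use $\tau_N\le\tau_j\le1$ at each step and iterate.
\end{proof}

The next proof adapts Maurey's argument \cite{Maurey}. It works because the $j$th temperature equals the variance of the $j$th block.

\begin{lemma}[Transport inequality]\label{lem:transport}
Let $f,f':\GG\to\R$ be concave, with $f-f'$ integrable for $\nu_f$ and $\nu_{f'}$. Then
\[
 \mathsf W_2^2(\nu_f,\nu_{f'})\le2\int(f-f')\,d(\nu_f-\nu_{f'}).
\]
\end{lemma}

\begin{proof}
Let $\varphi,\psi$ be bounded continuous functions with $\varphi(g)+\psi(g')\le\frac14|g-g'|^2$. We claim that, for $0\le j\le N$ and all $g,g'$,
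\begin{equation}\label{eq:PL}
 2\LL_jf\Bigl(\frac{g+g'}2\Bigr)\ge\LL_j(f+\varphi)(g)+\LL_j(f+\psi)(g')
 -\frac14\sum_{i\le j}|g_i-g_i'|^2.
\end{equation}
For $j=N$ this follows from concavity. Suppose it holds for some $j\ge1$, and substitute
\[
 \tfrac14|g_j-g_j'|^2=\tfrac12|g_j|^2+\tfrac12|g_j'|^2-\bigl|\tfrac12(g_j+g_j')\bigr|^2.
\]
After division by $\tau_j$ and exponentiation, these three terms give the Gaussian weights in the definition of $\LL_{j-1}$. The Pr\'ekopa--Leindler inequality in the $j$th variable therefore proves \eqref{eq:PL} for $j-1$.

The case $j=0$ and Lemma~\ref{lem:perturb}, applied at $f$ and at $f'$, give
\[
 2\LL f\ge\LL f+\int\varphi\,d\nu_f+\LL f'+\int(f-f'+\psi)\,d\nu_{f'}.
\]
Kantorovich duality \cite[Theorem~5.10]{Villani} now yields
\[
 \tfrac14\mathsf W_2^2(\nu_f,\nu_{f'})\le\LL f-\LL f'-\int(f-f')\,d\nu_{f'}.
\]
Add the same inequality with $f$ and $f'$ exchanged.
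\end{proof}

\subsection{Prescribing the average law}

\begin{proposition}[Convex balancing potential]\label{prop:balance}
Let $P=e^{-U}\Gamma$ be a probability measure with $U:\GG\to\R$ convex, and let $B$ be a bounded random vector in $\GG$. There is a convex function $\Psi:\GG\to\R$ in $L^1(P)$ such that
\[
 \E\,\nu_{\langle B,\cdot\rangle-\Psi}=P.
\]
\end{proposition}

\begin{proof}
We minimize
\[
 J(\Psi)=\int\Psi\,dP+\E\,\LL(\langle B,\cdot\rangle-\Psi)
\]
over finite convex $\Psi\in L^1(P)$. We have $J(0)<\infty$, and $J$ is unchanged by adding a constant to $\Psi$.

Normalize $\int\Psi\,dP=0$ and put $r=1+\mathbf1_{\{\Psi<0\}}-P(\Psi<0)$. This is a probability density for $P$, with $0<r\le2$ and $\int r\Psi\,dP=-\frac12\|\Psi\|_{L^1(P)}$. Apply the lower bound in \eqref{eq:perturb} with $f=0$, and then Jensen's inequality for $rP$:
\[
 \LL(\langle B,\cdot\rangle-\Psi)
 \ge\int\bigl(\langle B,g\rangle-\Psi+U-\log r\bigr)r\,dP
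 \ge\tfrac12\|\Psi\|_{L^1(P)}-c.
\]
The constant $c$ is deterministic and independent of $\Psi$, since $B$ is bounded, $U$ has an affine minorant, and $P$ has a finite first moment.

A normalized minimizing sequence is thus bounded in $L^1(P)$, hence in $L^1_{\mathrm{loc}}$. By convexity, a subsequence converges locally uniformly to a finite convex function $\Psi$, and its members have a common lower bound $-c'(1+|g|)$. Apply Fatou's lemma to the integral against $P$, to each integral defining $\LL$, and to the expectation over $B$. It shows that $\Psi\in L^1(P)$ and that $\Psi$ minimizes $J$.

Put $f_B=\langle B,\cdot\rangle-\Psi$, and let $\rho>0$ be the density of $\E\nu_{f_B}$ with respect to $P$. Summation by parts in \eqref{eq:nu} gives
\[
 \frac\Psi{\tau_N}+\log\rho
 =U+\log\E\exp\Biggl(\frac{\langle B,\cdot\rangle}{\tau_N}
 -\sum_{j=1}^{N-1}\Bigl(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Bigr)\LL_jf_B
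 -\frac{\LL f_B}{\tau_1}\Biggr).
\]
The coefficients $\tau_{j+1}^{-1}-\tau_j^{-1}$ are positive and the functions $\LL_jf_B$ are concave. The exponent is therefore convex, and H\"older's inequality shows that $\widetilde\Psi=\Psi+\tau_N\log\rho$ is convex. It is finite almost everywhere, hence everywhere. It lies between an affine function and $\Psi+\tau_N\rho$, so it belongs to $L^1(P)$.

The upper bound in \eqref{eq:perturb}, with $h=-\tau_N\log\rho$, and Jensen's inequality give
\[
 0\le J(\widetilde\Psi)-J(\Psi)
 \le\tau_N\int\log\rho\,dP+\tau_N\log\E\int\rho^{-1}d\nu_{f_B}
 =\tau_N\int\log\rho\,dP.
\]
Since $\int\rho\,dP=1$, strict concavity of the logarithm forces $\rho=1$ almost everywhere.
\end{proof}

\subsection{Chains with a fixed marginal}

\begin{theorem}[Interpolation of an arbitrary coupling]\label{thm:chain}
Let $t>0$, and let $\nu$ be a compactly supported probability measure on $\R^d$ having a log-concave density with respect to $\gamma_{1/t}$. Let $X,Y$ both have law $\nu$, with any joint law. Let $N,n\ge1$ and put $\varepsilon=1/((2^N-1)t)$. On an extension of the probability space there are random vectors $Z_0,\ldots,Z_n$ such that:
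\begin{enumerate}
\item[(i)] every $Z_k$ has law $\nu*\gamma_\varepsilon$;
\item[(ii)] given $(X,Y)$, the laws of $Z_0$ and $Z_n$ are $\mathcal N(X,\varepsilon I_d)$ and $\mathcal N(Y,\varepsilon I_d)$;
\item[(iii)] $\displaystyle n\sum_{k=1}^n\E|Z_k-Z_{k-1}|^2\le4N^2\,\E|X-Y|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, assume $t=1$. For $g\in\GG$, put $z_j=g_1+\cdots+g_j$ and $z_0=0$. For $x\in\R^d$, put
\[
 k_j(x,g)=\phi_{\tau_j}(x-z_j)/\phi_1(x),\qquad0\le j\le N.
\]
Since $2\tau_j=\tau_{j-1}$, we have $\int k_j\,\gamma_{\tau_j}(dg_j)=k_{j-1}$, and $k_0=1$. Thus $\beta_x=k_N(x,\cdot)\Gamma$ is a probability measure. Under $\beta_x$, the points $z_j$ are the positions at times $1-\tau_j$ of a Brownian bridge from $0$ to $x$, so
\begin{equation}\label{eq:bridge}
 z_j\sim\mathcal N\bigl((1-\tau_j)x,\ \tau_j(1-\tau_j)I_d\bigr).
\end{equation}
Let $P=\int\beta_x\,\nu(dx)$. Its density with respect to $\Gamma$ is $\bigl(\phi_{\tau_N}*\frac{d\nu}{d\gamma_1}\bigr)(z_N)$, which is positive, finite and log-concave.

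We first write $\beta_x$ in the form \eqref{eq:nu}. For $f=\sum_j\tau_j\log(k_j/k_{j-1})$, backward induction gives $\LL_jf=\sum_{i\le j}\tau_i\log(k_i/k_{i-1})$. Summation by parts gives
\[
 f=-\frac12\sum_{j=1}^Nc_j|x-z_j|^2+c(x),\qquad
 c_1=\cdots=c_{N-1}=\tfrac12,\quad c_N=1,
\]
where $c(x)$ does not depend on $g$. Consequently,
\begin{equation}\label{eq:explicit}
 \beta_x=\nu_{\langle b(x),\cdot\rangle-\Psi_*},\qquad
 \langle b(x),g\rangle=\sum_jc_j\langle x,z_j\rangle,\qquad
 \Psi_*(g)=\frac12\sum_jc_j|z_j|^2.
\end{equation}

Put $B_k=b\bigl(X+\frac kn(Y-X)\bigr)$. Proposition~\ref{prop:balance} provides deterministic convex functions $\Psi_k\in L^1(P)$ such that the random measures $\nu_k=\nu_{\langle B_k,\cdot\rangle-\Psi_k}$ all have average $P$. By \eqref{eq:explicit}, we may take $\Psi_0=\Psi_n=\Psi_*$, so that $\nu_0=\beta_X$ and $\nu_n=\beta_Y$.

Let $\bar g_k$ be the barycenter of $\nu_k$. Functions in $L^1(P)$ are almost surely integrable for each $\nu_k$, so Lemma~\ref{lem:transport} applies to $\nu_k$ and $\nu_{k-1}$. On taking expectations, the term containing $\Psi_k-\Psi_{k-1}$ vanishes, because the two measures have the same average. Hence
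\[
 \E\,\mathsf W_2^2(\nu_k,\nu_{k-1})\le\frac2n\,\E\langle b(Y-X),\bar g_k-\bar g_{k-1}\rangle.
\]
The right side telescopes. By \eqref{eq:bridge} and the identity $\sum_jc_j(1-\tau_j)=N/2$,
\[
 \sum_{k=1}^n\E\,\mathsf W_2^2(\nu_k,\nu_{k-1})\le\frac Nn\,\E|X-Y|^2.
\]

Given $(X,Y)$, glue optimal couplings of the consecutive measures; these can be chosen measurably \cite[Corollary~5.22]{Villani}. This gives random points $g^0,\ldots,g^n$ of $\GG$, each with law $P$. Set $Z_k=z_N(g^k)/(1-\tau_N)$. Then (i) and (ii) follow from \eqref{eq:bridge}, and (iii) follows from $|Z_k-Z_{k-1}|^2\le4N|g^k-g^{k-1}|^2$.
\end{proof}

\section{Construction of the control}\label{sec:control}

In Subsections~\ref{sub:local}--\ref{sub:all}, $K\subset\R^d$ is a compact convex set with nonempty interior, and $\mu=e^{-V}\mathbf1_K\,dx$ is a probability measure with $V$ convex and $\sup_KV-\inf_KV\le\kappa<\infty$. The map $\Phi:K\to E'$ is Lipschitz. Let $Z\sim\mu$ and write
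\[
 D(x,y)=d_{E'}(\Phi(x),\Phi(y)),\qquad w=|D\Phi|,\qquad q=\TT[w(Z)].
\]
Recall that $\HH_2(q)(u)^2$ is the largest mean of $w(Z)^2$ on an event of probability $u$. Fix
\begin{equation}\label{eq:parameters}
 0<v<1,\qquad a>\HH_2(q)(v),\qquad N=\lceil\log_2(1+d+\kappa)\rceil.
\end{equation}

\subsection{Localization and a stopping time}\label{sub:local}

We use Eldan's stochastic localization \cite{Eldan} in its filtering form \cite{EM}. Let $\xi_t=tZ+W_t$, where $W$ is an independent standard Brownian motion, and let $(\mathcal F_t)$ be the filtration of $\xi$. Write $\PP_x$ for the law of $(tx+W_t)_{t\ge0}$. The conditional law of $Z$ given $\mathcal F_t$ is $\mu_{t,\xi_t}$, where
\[
 \mu_{t,\xi}(dz)\propto e^{\langle\xi,z\rangle-t|z|^2/2}\,\mu(dz).
\]
For $t>0$, this measure has a log-concave density with respect to $\gamma_{1/t}$. Define
\[
 m(t,\xi)=\int w^2\,d\mu_{t,\xi},\qquad
 F_x(t,\xi)=\int D(x,z)\,\mu_{t,\xi}(dz).
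\]
The gradient $\nabla_\xi F_x$ is the covariance of $D(x,z)$ and $z$ under $\mu_{t,\xi}$. Since $|\nabla_zD(x,z)|\le w(z)$ almost everywhere, the Brascamp--Lieb inequality gives
\begin{equation}\label{eq:gradient}
 |\nabla_\xi F_x(t,\xi)|\le\sqrt{m(t,\xi)}\,/\,t.
\end{equation}

The process $m_t=m(t,\xi_t)$ is a bounded continuous martingale with $m_0<a^2$. Put
\[
 \zeta=\inf\{t:m_t\ge a^2\},\qquad
 A_0=\{x\in K:\PP_x(\zeta<\infty)\le1/40\}.
\]
If $p=\PP(\zeta<\infty)>0$, optional stopping shows that $w(Z)^2$ has mean $a^2$ on $\{\zeta<\infty\}$. Hence $a\le\HH_2(q)(p)$, which forces $p<v$; this is the maximal inequality of Blackwell and Dubins \cite{BD}. With Markov's inequality we obtain
\begin{equation}\label{eq:maximal}
 \PP(\zeta<\infty)\le v,\qquad\mu(K\setminus A_0)\le40v.
\end{equation}

\begin{lemma}[Cost of a small noise]\label{lem:endpoint}
For every $x\in A_0$ and $s>0$,
\[
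 \PP_x\Bigl(F_x(s,\xi_s)>200\,a\sqrt{(d+\kappa)/s}\Bigr)\le\frac1{20}.
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and $\xi$, and put $y=\xi/t$. For $0<\theta\le1$, the contraction $z\mapsto z_\theta=x+\theta(z-x)$ maps $K$ into itself, and $V(z_\theta)\le V(z)+(1-\theta)\kappa$. A change of variables gives
\[
 1\ge\theta^de^{-(1-\theta)\kappa}
 \int e^{t(|z-y|^2-|z_\theta-y|^2)/2}\,\mu_{t,\xi}(dz).
\]
There is equality at $\theta=1$. Differentiating there, we get
$t\int\langle z-y,z-x\rangle\,d\mu_{t,\xi}\le d+\kappa$.
Since $2\langle z-y,z-x\rangle\ge|z-x|^2-|x-y|^2$, under $\PP_x$ we have
\[
 \int|z-x|^2\,\mu_{t,\xi_t}(dz)\le\frac{2(d+\kappa)}t+\frac{|W_t|^2}{t^2}.
\]
It follows that $F_x(t,\xi_t)\to0$ almost surely as $t\to\infty$. Moreover, the barycenter $\bar z_t$ of $\mu_{t,\xi_t}$ satisfies $\E_x|x-\bar z_t|\le\sqrt{3(d+\kappa)/t}$.

The function $F_x$ is a quotient of two solutions of $\partial_t+\frac12\Delta_\xi=0$, and the barycenter of $\mu_{t,\xi}$ is the logarithmic gradient of the denominator. It\^o's formula under $\PP_x$ therefore reads
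\[
 dF_x(t,\xi_t)=\langle\nabla_\xi F_x,\ dW_t+(x-\bar z_t)\,dt\rangle.
\]
On $\{\zeta=\infty\}$, integrate from $s$ to infinity, inserting the factor $\mathbf1_{\{t<\zeta\}}$. By \eqref{eq:gradient} and It\^o's isometry,
\[
 \E_x\bigl[F_x(s,\xi_s)\mathbf1_{\{\zeta=\infty\}}\bigr]
 \le\frac a{\sqrt s}+\int_s^\infty\frac at\sqrt{\frac{3(d+\kappa)}t}\,dt
 \le5a\sqrt{\frac{d+\kappa}s}.
\]
Markov's inequality and $\PP_x(\zeta<\infty)\le1/40$ complete the proof.
\end{proof}

\subsection{Stretched pairs at one scale}

\begin{lemma}[One-scale estimate]\label{lem:scale}
Let $t>0$, $s=2^Nt$ and $h=200Na/\sqrt t$. Let $\pi$ be a symmetric nonnegative measure on $A_0\times A_0$ whose marginals are at most $\mu$. Suppose that, for $\pi$-almost every $(x,y)$,
\[
 |x-y|\le t^{-1/2}\qquad\text{and}\qquad D(x,y)\ge4h.
\]
Then its total mass $M$ satisfies $M\le\PP(t<\zeta\le s)$.
\end{lemma}

\begin{proof}
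\emph{A common observation.}
Let $\PP_x^t$ be the restriction of $\PP_x$ to paths $\omega$ on $[0,t]$. Consider the measure
\[
 \pi(dx,dy)\,(\PP_x^t\wedge\PP_y^t)(d\omega).
\]
Its $(x,\omega)$ and $(y,\omega)$ marginals coincide and are at most $\mu(dx)\PP_x^t(d\omega)$. Place the missing mass on $\{x=y\}$. This defines a random triple $(X,Y,\omega)$ in which $(X,\omega)$ and $(Y,\omega)$ both have the law of $(Z,\xi|_{[0,t]})$. Given $\omega$, the pair $(X,Y)$ is a coupling of $\mu_{t,\omega_t}$ with itself.

The mass of $\PP_x^t\wedge\PP_y^t$ is $\PP(|\mathcal N(0,1)|>\sqrt t\,|x-y|/2)$, which exceeds $0.6$ when $|x-y|\le t^{-1/2}$. The event $\{\zeta>t\}$ is determined by $\omega$. Put $\mathcal E=\{X\ne Y,\ \zeta>t\}$. By the definition of $A_0$,
\begin{equation}\label{eq:event}
 0.575\,M\le\PP(\mathcal E)\le M,\qquad\E|X-Y|^2\le M/t.
\end{equation}

Choose a smooth function $\chi$ equal to $0$ on $(-\infty,h]$ and to $1$ on $[3h,\infty)$, with $0\le\chi'\le1/h$. Let $G$ be an independent standard Gaussian vector, put $\varepsilon=1/(s-t)$, and define
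\[
 \begin{aligned}
 \Theta(z)&=\mathbf1_{\mathcal E}\,\chi\bigl(F_X(s,\omega_t+(s-t)z)\bigr),\\
 \Delta&=\E\,\Theta(Y+\sqrt\varepsilon G)-\E\,\Theta(X+\sqrt\varepsilon G).
 \end{aligned}
\]

\emph{Lower bound for $\Delta$.}
The point $\omega_t+(s-t)(X+\sqrt\varepsilon G)$ is the value at time $s$ of the path $\omega$ continued under $\PP_X$. On $\{X\ne Y\}$, the joint law of $X$ and this point is dominated by $\pi_1(dx)\PP_x(\xi_s\in\cdot)$, where $\pi_1$ is the marginal of $\pi$. The same holds with $Y$ in place of $X$. Since $2^N\ge d+\kappa$, Lemma~\ref{lem:endpoint} gives
\[
 \E\,\Theta(X+\sqrt\varepsilon G)\le M/20.
\]
The triangle inequality gives $F_X\ge D(X,Y)-F_Y$. Thus, on $\mathcal E$, we have $F_X\ge3h$ wherever $F_Y\le h$. The same lemma, applied at $Y$, gives
\[
 \E\,\Theta(Y+\sqrt\varepsilon G)\ge\PP(\mathcal E)-M/20.
\]
By \eqref{eq:event}, $\Delta\ge0.4\,M$.

\emph{Upper bound for $\Delta$.}
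Put $\widehat m=m\mathbf1_{\{m\ge a^2\}}$. By \eqref{eq:gradient},
\begin{equation}\label{eq:theta}
 h^2|\nabla\Theta(z)|^2\le a^2\mathbf1_{\mathcal E}
 +\mathbf1_{\{\zeta>t\}}\,\widehat m\bigl(s,\omega_t+(s-t)z\bigr).
\end{equation}
The Hessian of $\Theta$ is uniformly bounded, because $K$ is compact.

Fix $\omega$ and apply Theorem~\ref{thm:chain} to the conditional law of $(X,Y)$, with $\nu=\mu_{t,\omega_t}$. Until further notice, expectations are conditional on $\omega$. Taylor's formula, the Cauchy--Schwarz inequality and property (iii) give
\[
 \E[\Theta(Z_n)-\Theta(Z_0)]
 \le2N\bigl(\E|X-Y|^2\bigr)^{1/2}
 \Bigl(\frac1n\sum_{k=0}^{n-1}\E|\nabla\Theta(Z_k)|^2\Bigr)^{1/2}+O(1/n).
\]
By (ii), the left side is the conditional version of $\Delta$. By (i), every $\omega_t+(s-t)Z_k$ has the law of $\xi_s$ given $\xi|_{[0,t]}=\omega$. Insert \eqref{eq:theta} and let $n\to\infty$. The resulting inequality no longer involves the chain.

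Now integrate over $\omega$, using Cauchy--Schwarz again. Optional stopping gives
\[
 \E\bigl[\mathbf1_{\{\zeta>t\}}\,\widehat m(s,\xi_s)\bigr]
 \le\E\bigl[m_s\mathbf1_{\{t<\zeta\le s\}}\bigr]=a^2p_t,
 \qquad p_t:=\PP(t<\zeta\le s).
\]
Together with \eqref{eq:event}, this yields
\[
 0.4\,M\le\Delta\le\frac{2Na}{h\sqrt t}\sqrt{M(M+p_t)}
 =\frac1{100}\sqrt{M(M+p_t)}.
\]
Hence $M\le p_t$.
\end{proof}

\subsection{Combining the scales}\label{sub:all}

\begin{proposition}[A large Lipschitz set]\label{prop:set}
With the parameters \eqref{eq:parameters}, there is a Borel set $A\subset K$ with $\mu(K\setminus A)\le(N+40)v$ on which $\Phi$ is $1200Na$-Lipschitz.
\end{proposition}

\begin{proof}
The set
\[
 \mathcal O=\{(x,y)\in K^2:D(x,y)>1200Na\,|x-y|\}
\]
is symmetric, relatively open and disjoint from the diagonal. Write it as a countable union of relatively open rectangles $O_k\times O_k'$, $k\ge1$. Necessarily $O_k\cap O_k'=\varnothing$.

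We remove pairs greedily, starting from $A_0$. Given $A_{k-1}$, choose Borel sets
\[
 S_k\subset A_{k-1}\cap O_k,\qquad S_k'\subset A_{k-1}\cap O_k'
\]
of equal measure, one of them being the whole intersection. This is possible since $\mu$ has no atoms. Put $A_k=A_{k-1}\setminus(S_k\cup S_k')$ and $A=\bigcap_kA_k$. Then $A\times A$ misses every rectangle, so $\Phi$ has the stated Lipschitz constant on $A$.

The measure
\[
 \pi=\sum_{k:\,\mu(S_k)>0}
 \frac{\mu|_{S_k}\otimes\mu|_{S_k'}+\mu|_{S_k'}\otimes\mu|_{S_k}}{\mu(S_k)}
\]
is symmetric and concentrated on $\mathcal O$, and its marginals are $\mu|_{A_0\setminus A}$. For $t=2^j$, $j\in\mathbb Z$, its restriction to
\[
 \{(2t)^{-1/2}<|x-y|\le t^{-1/2}\}
\]
satisfies the hypotheses of Lemma~\ref{lem:scale}, because $1200/\sqrt2>800$. Therefore
\[
 \mu(A_0\setminus A)\le\sum_{j\in\mathbb Z}\PP(2^j<\zeta\le2^{j+N})
 \le N\,\PP(\zeta<\infty).
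\]
Conclude with \eqref{eq:maximal}.
\end{proof}

\subsection{General log-concave laws}

\begin{theorem}[Random Lipschitz control from the slope]\label{thm:main}
Let $Z$ have law $\mu=e^{-V}\mathbf1_\Omega\,dx$, where $\Omega\subset\R^d$ is open and convex and $V:\Omega\to\R$ is convex. Let $\Phi$ be a locally Lipschitz map from $\Omega$ into a metric space, with $|D\Phi|\in L^2(\mu)$. Put $q=\TT[|D\Phi|(Z)]$ and
\[
 \ell(u)=\log\bigl(2+d+\log(1/u)\bigr),\qquad
 \lambda(u)=\ell(u)\,\HH_2(q)\bigl(u/\ell(u)\bigr).
\]
There is a universal constant $C$ such that:
\begin{enumerate}
\item[(a)] for every $u\in(0,1)$, the map $\Phi$ is $C\lambda(u)$-Lipschitz on a Borel set of measure at least $1-u$;
\item[(b)] $\Phi$ has a control $\Lambda$ such that, for every $u\in(0,1)$,
\[
 \TT[\Lambda(Z)](u)\le C\lambda(u)\le C\,\ell(u)^{3/2}\,\HH_2(q)(u).
\]
\end{enumerate}
If $V$ is constant, $\ell(u)$ may be replaced throughout by $\log(2+d)$.
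\end{theorem}

\begin{proof}
If $|D\Phi|=0$ almost everywhere, then $\Phi$ is constant; assume otherwise. We use that $\HH_2(q)$ is nonincreasing and satisfies
\begin{equation}\label{eq:dilation}
 \forall c\in(0,1]:\qquad\HH_2(q)(cu)\le c^{-1/2}\,\HH_2(q)(u).
\end{equation}

For every $x_0\in\Omega$, convexity gives
\[
 1\ge2^{-d}\int_\Omega e^{-V((x+x_0)/2)}dx\ge2^{-d}\int e^{(V-V(x_0))/2}\,d\mu.
\]
Hence $\inf V>-\infty$ and $\mu(V>\inf V+\kappa)\le2^de^{-\kappa/2}$. Take $\kappa=2d+2\log(4/u)$, or $\kappa=0$ if $V$ is constant. The convex set $\{V\le\inf V+\kappa\}$ then contains a compact convex set $K$ with $\mu(K)\ge1-u/2$, and $\Phi$ is Lipschitz on $K$.

Let $N$ be as in \eqref{eq:parameters}, and let $v=u/(2(N+40))$. For the measure $\mu(\cdot\mid K)$, the quadratic Hardy transform of the slope profile at level $v$ is at most $\HH_2(q)(v/2)$. We may therefore apply Proposition~\ref{prop:set} to this measure with $a=2\HH_2(q)(v/2)$. The total exceptional mass is at most $u$. Since $N+40$ is at most a universal multiple of $\ell(u)$, inequality \eqref{eq:dilation} proves (a).

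The function $\lambda$ is nonincreasing. For $k\ge1$, let $E_k$ be the intersection of the sets given by (a) at the levels $2^{-i}$, $i\ge k$. These sets increase with $k$, and $\mu(E_k)\ge1-2^{1-k}$. On $E=\bigcup_kE_k$, put $\Lambda(x)=C\lambda(2^{-k})$, where $k$ is the least index with $x\in E_k$. Any two points lie in the set with the larger of their two indices, so \eqref{eq:control} holds.

Given $u$, take the least $k$ with $2^{1-k}<u$. Then $2^{-k}\ge u/4$, so $\mu(\Lambda>C\lambda(u/4))<u$. By \eqref{eq:dilation}, $\lambda(u/4)$ is at most a universal multiple of $\lambda(u)$, and $\lambda(u)\le\ell(u)^{3/2}\HH_2(q)(u)$. This proves (b) after enlarging $C$.
\end{proof}

\section{Lower bounds and applications}\label{sec:consequences}

\subsection{Comparison with lower bounds}

Every control satisfies $\Lambda\ge|D\Phi|$ almost everywhere. Indeed, let $x\in\{\Lambda\le c\}$ be a density point of this set. Every $y$ near $x$ is within $o(|y-x|)$ of the set, and $\Phi$ is locally Lipschitz, so $|D\Phi|(x)\le c$.

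\begin{example}[Power tails]
Suppose that $q(u)=u^{-\alpha}$ with $0\le\alpha<1/2$. Then $\HH_2(q)=(1-2\alpha)^{-1/2}q$. The control of Theorem~\ref{thm:main} satisfies
\[
 u^{-\alpha}\le\TT[\Lambda(Z)](u)\le\frac C{\sqrt{1-2\alpha}}\;\ell(u)^{1+\alpha}\,u^{-\alpha},
\]
and the lower bound holds for every control.
\end{example}

For general profiles, some averaging of $q$ is unavoidable.

\begin{example}[The Hardy transform as a lower bound]
Let $q$ be bounded, nonnegative and nonincreasing, let $0<p<1$, and let $\mu$ be uniform on $(0,1)^d$. Put $k(s)=q(p\{2s/p\})$ for $s<p$, where braces denote the fractional part, and $k(s)=q(s)$ for $s\ge p$. The slope of $\Phi(x)=\int_0^{x_1}k$ has profile $q$. For $x_1<p/2$, the difference quotient between $x$ and $x+\frac p2e_1$ equals $\HH(q)(p)$. Every control therefore satisfies
\[
 \mu\bigl(\Lambda\ge\HH(q)(p)\bigr)\ge p/2.
\]
\end{example}

\subsection{Extensions, couplings and short curves}

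\begin{corollary}\label{cor:basic}
Under the assumptions of Theorem~\ref{thm:main}, let $u\in(0,1)$.
\begin{enumerate}
\item[(a)] If the target is a Hilbert space, $\Phi$ agrees outside a set of measure at most $u$ with a map that is $C\lambda(u)$-Lipschitz on all of $\R^d$.
\item[(b)] For any random vectors $X,Y$ of law $\mu$, whatever their dependence,
\[
 \PP\bigl(d_{E'}(\Phi(X),\Phi(Y))>C\lambda(u)|X-Y|\bigr)\le2u.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}(a), followed by Kirszbraun's extension theorem for (a) and by a union bound for (b).
\end{proof}

Allowing arbitrary metric targets gives a statement about the geometry of $\mu$ itself.

\begin{corollary}[Short curves that nearly avoid a small set]\label{cor:curves}
Let $\mu$ and $\Omega$ be as in Theorem~\ref{thm:main}. Let $S\subset\Omega$ be relatively closed, with $\mu(S)\le\delta$ for some $\delta>0$. For every $u\in(0,1)$ there is a Borel set $A$ with $\mu(A)\ge1-u$ such that any $x,y\in A$ are joined in $\Omega$ by a curve whose length is at most $C\ell(u)|x-y|$ and whose length inside $S$ is at most
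\[
 C\,\ell(u)^{3/2}\sqrt{\delta/u}\;|x-y|.
\]
Here $C$ is universal.
\end{corollary}

\begin{proof}
Put $w=1+\sqrt{u/(\delta\ell(u))}\,\mathbf1_S$. Let $d_w(x,y)$ be the infimum of the integral of $w$ along rectifiable curves joining $x$ to $y$ in $\Omega$. The identity map from $\Omega$ to $(\Omega,d_w)$ is Lipschitz, and its slope is at most $w$ because $S$ is closed. Minkowski's inequality gives $\HH_2(q)(u/\ell(u))\le2$. Apply Theorem~\ref{thm:main}(a), and choose curves whose cost is at most $2d_w(x,y)$.
\end{proof}

The curves cannot be taken straight. For the standard Gaussian law, the ball of radius $0.9\sqrt d$ has exponentially small measure. For large $d$, however, every set of measure at least $3/4$ contains points $\pm x$ with $0<|x|\le1.1\sqrt d$. More than four fifths of the segment between them lies in the ball.

\subsection{Application to Gaussian feed-forward networks}

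Let $G_1,\ldots,G_L$ be independent $d\times d$ matrices with independent standard Gaussian entries. Let $\sigma_1,\ldots,\sigma_L:\R^d\to\R^d$ be deterministic and $1$-Lipschitz. Define
\[
 H_0(x)=x,\qquad H_i(x)=\sigma_i\bigl(G_iH_{i-1}(x)/\sqrt d\bigr).
\]

\begin{proposition}[A control linear in the depth]
Let $1\le L\le d$ and $0<\delta<1$. Let $Z$ have a log-concave density on $\R^d$ and be independent of the weights. With probability at least $1-\delta$ over the weights, the map $H_L$ has a control such that
\[
 \forall u\in(0,1):\qquad
 \TT[\Lambda(Z)](u)\le\frac{C\,(L+1)\,\ell(u)^{3/2}}{\sqrt{u\delta}}.
\]
The quantile is taken with the weights fixed, and $C$ is universal.
\end{proposition}

\begin{proof}
Let $J_i$ be the Jacobian of $H_i$ at $Z$. It exists almost surely by Rademacher's theorem, and $J_{i-1}$ is independent of $G_i$. For every vector $e$ we have $|J_ie|\le|G_iJ_{i-1}e|/\sqrt d$. By induction, $\E\|J_i\|_{\mathrm{HS}}^2\le d$.

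For a fixed matrix $J$, the Chevet--Gordon inequality \cite[Proposition~10.1]{HMT} states that
\[
 \E\|G_iJ\|_{\mathrm{op}}\le\sqrt d\,\|J\|_{\mathrm{op}}+\|J\|_{\mathrm{HS}}.
\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}\|G_iJ\|_{\mathrm{op}}\le\|J\|_{\mathrm{op}}^2$. Thus the numbers $n_i=(\E\|J_i\|_{\mathrm{op}}^2)^{1/2}$ satisfy
\[
 n_0=1,\qquad n_i\le\sqrt{1+1/d}\;n_{i-1}+1,
\]
so that $n_L\le\sqrt{\mathrm e}\,(L+1)$. By Markov's inequality, with probability at least $1-\delta$ over the weights, the slope of $H_L$ at $Z$ has $L^2$ norm at most $n_L/\sqrt\delta$. In that case $\HH_2(q)(u)\le n_L/\sqrt{u\delta}$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

For fixed $L$ and large $d$, the product of the norms of the matrices $G_i/\sqrt d$ is close to $2^L$. When the activations are entrywise absolute values, $\E\|J_L\|_{\mathrm{HS}}^2=d$, so a bound through the Hilbert--Schmidt norm is of order $\sqrt d$. The proposition avoids both losses. It does not cover the heavy-tailed joint laws of data and weights that are treated in \cite{Louart}.

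\end{document}
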